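\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}_{\alpha}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A short proof of the closed-loop solvability criterion for infinite-horizon
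stochastic linear-quadratic control of regime-switching jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Consider a homogeneous stochastic linear-quadratic (SLQ) problem
on an infinite horizon, whose coefficients are functions of a finite Markov chain and whose
state may jump when the chain switches. The weights may be indefinite. Ding, Wu, Xiong and
Zhang showed that this problem is closed-loop solvable exactly when its coupled algebraic
Riccati equations (CAREs) have a static stabilizing solution. We give a short proof of their
full theorem from It\^o's formula and linear algebra, without dynamic programming. The key
step is that a stabilizing feedback which does not come from the CAREs is improved by an
arbitrarily small rank-one change in a single regime. The same step shows that a local
minimizer among static stabilizing feedbacks is optimal among all admissible controls. We
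deduce that the CAREs of their wealth tracking problem have a static stabilizing solution
whenever the control penalty is positive and the discount rate exceeds the interest rate in
every regime.

\section{Introduction}

We work on a complete filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$,
where $\mathbb F$ is the augmented filtration of a one-dimensional Brownian motion $W$ and a
right-continuous Markov chain $\alpha$. The chain has state space $\cS=\{1,\dots,L\}$ and
generator $(\pi_{ij})$. The process $N_j$ counts its jumps into $j$, and
\[
\widetilde N_j(t)\triangleq N_j(t)-\int_0^t\pi_{\alpha_{s-}j}\,\mathbb I_{\{\alpha_{s-}\ne j\}}\,ds
\]
is the compensated $\mathbb F$-martingale. The state $X(t)\in\R^n$ is driven by a predictable
control $u(t)\in\R^m$ through
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(t)&=[A(\alpha_t)X(t)+B(\alpha_t)u(t)]\,dt+[C(\alpha_t)X(t)+D(\alpha_t)u(t)]\,dW(t)\\
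&\quad+\sum_{j=1}^L[E_j(\alpha_{t-})X(t-)+F_j(\alpha_{t-})u(t)]\,d\widetilde N_j(t),\\
X(0)&=x,\qquad\alpha_0=i,
\end{aligned}
\right.
\end{equation}
with $A(i),C(i),E_j(i)\in\R^{n\times n}$ and $B(i),D(i),F_j(i)\in\R^{n\times m}$. The set
$\Uad(x,i)$ of admissible controls consists of the predictable $u$ with
$\E\int_0^\infty(|X(t)|^2+|u(t)|^2)\,dt<\infty$. The cost of such a control is
\begin{gather*}
J(x,i;u)\triangleq\E\int_0^\infty\ell(\alpha_t,X(t),u(t))\,dt,\\
\ell(i,x,u)\triangleq\ip{Q(i)x}{x}+2\ip{S(i)x}{u}+\ip{R(i)u}{u}.
\end{gather*}
Here $S(i)\in\R^{m\times n}$, and $Q(i)$ and $R(i)$ are symmetric. No sign condition is
imposed.

\medskip
\noindent\textbf{Problem (M-SLQ)$_\infty$.} For each $(x,i)\in\R^n\times\cS$, find an
admissible control that attains
\[
V(x,i)\triangleq\inf_{u\in\Uad(x,i)}J(x,i;u).
\]

The Riccati approach to SLQ control goes back to Wonham \cite{Wonham} and Bismut
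\cite{Bismut}. Indefinite problems on an infinite horizon were treated through linear matrix
inequalities by Ait Rami et al.\ \cite{RZM} and, with regime switching, by Li et al.\
\cite{LZR}. Sun et al.\ \cite{SYZ} studied closed-loop optimality for diffusions. Sun and Yong
\cite{SY} characterized both open-loop and closed-loop solvability by static stabilizing
solutions, and Wu et al.\ \cite{WLZ} did so for Markov-modulated diffusions. The state is
continuous in all of these papers. For the model \eqref{state}, the closed-loop criterion is
due to Ding et al.\ \cite[Theorem 3.1]{DWXZ}. The finite-horizon problem is studied in
\cite{WLXZ}.

The main work in the criterion is to obtain the CAREs from an optimal feedback. In
\cite{DWXZ}, the value function is first represented by a matrix-valued stochastic flow. The
dynamic programming principle, which is invoked there without proof, and a small-time limit
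then give a matrix inequality. The extended Schur lemma turns this into a Riccati inequality,
and a further completion of squares gives equality. We replace these steps by a comparison of
two constant feedbacks.

Comparing feedbacks through the cost matrix of one of them is the policy improvement idea of
Kleinman \cite{Kleinman}. It also underlies the global optimality results of Fazel et al.\
\cite{FGKM} and Jansch-Porto et al.\ \cite{JHD} for discrete-time problems with definite
weights. The closest argument we know is that of Bu and Mesbahi \cite[Proposition III.3]{BM},
for deterministic discrete-time systems with indefinite weights. They apply gradient and
Hessian formulas at a strict local minimizer and obtain a Riccati equation with a positive
definite effective control weight. Here minimizers need not be strict and that weight may be
singular. Our perturbation covers these cases and requires no differentiation of the cost.

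The paper contributes the following.
\begin{itemize}
\item[(i)] We prove \cite[Theorem 3.1]{DWXZ} in full by a rank-one perturbation. From
stochastic analysis we use only the well-posedness of \eqref{state} and It\^o's formula.
\item[(ii)] The same proof shows that every local minimizer of the cost over static
stabilizing feedbacks is a closed-loop optimal strategy.
\item[(iii)] For the wealth tracking problem, we show that the solvability hypothesis of
\cite[Proposition 4.1]{DWXZ} follows from the other assumptions made there, namely a positive
control penalty and discount rates above the interest rates.
\end{itemize}

Section \ref{sec-2} records It\^o's formula and its consequences for stabilizing feedbacks.
Section \ref{sec-3} proves the criterion. Section \ref{sec-4} treats wealth tracking.

\section{Preliminary results}\label{sec-2}

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices. For a matrix space
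$\mathbb B$, let $\cD(\mathbb B)$ be the finite-dimensional space of families
$(\Lambda(i))_{i\in\cS}$ in $\mathbb B$. Inequalities between symmetric families are meant in
the semidefinite order, in every regime.

We use the standard well-posedness theorem for equations with Lipschitz coefficients (see
\cite{Situ}, and \cite[Section 1]{WLXZ} for this model). If $u$ is predictable and
$\E\int_0^T|u(t)|^2dt<\infty$ for all $T$, then \eqref{state} has a unique c\`adl\`ag adapted
solution, and
\begin{equation}\label{moment}
\E\sup_{t\le T}|X(t)|^2<\infty\qquad\text{for all }T<\infty.
\end{equation}
For $P\in\cD(\mathbb S^n)$, write $y=C(i)x+D(i)u$ and $z_j=E_j(i)x+F_j(i)u$, and set
\begin{equation}\label{generator}
\begin{aligned}
\cA_P(i,x,u)\triangleq{}&2\ip{P(i)x}{A(i)x+B(i)u}+\ip{P(i)y}{y}\\
&+\sum_{j\ne i}\pi_{ij}\big[\ip{P(j)(x+z_j)}{x+z_j}-\ip{P(i)x}{x}-2\ip{P(i)x}{z_j}\big].
\end{aligned}
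\end{equation}
This expression is linear in $P$ and is a quadratic form in $(x,u)$.

\begin{lemma}\label{lem-ito}
For $u$ and $X$ as above, every $P\in\cD(\mathbb S^n)$ and every $T<\infty$,
\begin{equation}\label{ito-T}
\E\ip{P(\alpha_T)X(T)}{X(T)}=\ip{P(i)x}{x}+\E\int_0^T\cA_P(\alpha_t,X(t),u(t))\,dt.
\end{equation}
If $u\in\Uad(x,i)$, then
\begin{equation}\label{ito-inf}
0=\ip{P(i)x}{x}+\E\int_0^\infty\cA_P(\alpha_t,X(t),u(t))\,dt.
\end{equation}
\end{lemma}

\begin{proof}
While the chain stays in regime $k$, the state has drift
$A(k)X+B(k)u-\sum_{j\ne k}\pi_{kj}z_j$ and diffusion coefficient $y$, where $y$ and $z_j$ are
evaluated at $(k,X,u)$. At rate $\pi_{kj}$ the pair $(X,k)$ jumps to $(X+z_j,j)$. By It\^o's
formula,
\[
\ip{P(\alpha_t)X(t)}{X(t)}-\int_0^t\cA_P(\alpha_s,X(s),u(s))\,ds
\]
is therefore a local martingale. By \eqref{moment} it is dominated on $[0,T]$ by an integrable
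random variable, so it is a martingale. This gives \eqref{ito-T}. If $u$ is admissible, then
$\cA_P(\alpha,X,u)$ is integrable on $[0,\infty)\times\Omega$, and $\E|X(T)|^2\to0$ along some
sequence $T\to\infty$. The limit along this sequence is \eqref{ito-inf}.
\end{proof}

Let $\Theta\in\cD(\R^{m\times n})$. Substituting $u(t)=\Theta(\alpha_{t-})X(t-)$ in
\eqref{state} gives an uncontrolled equation of the same type. We denote its unique solution
by $X^\Theta$, and call $\Theta(\alpha_{t-})X^\Theta(t-)$ the \emph{outcome} of $\Theta$. On
each path, the outcome equals $\Theta(\alpha_t)X^\Theta(t)$ for all but countably many $t$.

\begin{definition}
The set $\cH$ of \emph{closed-loop strategies}, or static stabilizing feedbacks, consists of
those $\Theta$ for which $\E\int_0^\infty|X^\Theta(t)|^2dt<\infty$ for every initial pair
$(x,i)$.
\end{definition}

The outcome of $\Theta\in\cH$ is admissible by definition, and we write $J(x,i;\Theta)$ for
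its cost. For any $\Theta\in\cD(\R^{m\times n})$, define a linear map $\cT_\Theta$ of
$\cD(\mathbb S^n)$ into itself by
\[
\ip{(\cT_\Theta P)(i)x}{x}=\cA_P(i,x,\Theta(i)x),\qquad(x,i)\in\R^n\times\cS.
\]
By \eqref{generator}, $\cT_\Theta$ is continuous in $\Theta$. The following facts are of
classical Lyapunov type (compare \cite[Proposition 2.1]{DWXZ}). A dimension count makes their
proof short.

\begin{proposition}\label{prop-stab}\leavevmode
\begin{itemize}
\item[\rm(i)] If $\cT_\Theta Y\le-I$ for some $Y\ge0$, then $\Theta\in\cH$.
\item[\rm(ii)] If $\Theta\in\cH$, then $\cT_\Theta$ is bijective.
\item[\rm(iii)] The set $\cH$ is open.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{ito-T} with $P=Y$, we have $\E\int_0^T|X^\Theta(t)|^2dt\le\ip{Y(i)x}{x}$ for all
$T$.

(ii) For the outcome of $\Theta$, identity \eqref{ito-inf} reads
\begin{equation}\label{inverse}
\ip{P(i)x}{x}=-\E\int_0^\infty\ip{(\cT_\Theta P)(\alpha_t)X^\Theta(t)}{X^\Theta(t)}\,dt.
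\end{equation}
So $\cT_\Theta$ is injective, and hence bijective because $\cD(\mathbb S^n)$ has finite
dimension.

(iii) Let $\Theta\in\cH$ and solve $\cT_\Theta Y=-2I$. Then $Y\ge0$ by \eqref{inverse}. For all
$\Theta'$ near $\Theta$ we have $\cT_{\Theta'}Y\le-I$, and (i) applies.
\end{proof}

\section{Main results}\label{sec-3}

The notions in this section are those of \cite{DWXZ}.

\begin{definition}
A strategy $\Theta\in\cH$ is \emph{closed-loop optimal} if $J(x,i;\Theta)\le J(x,i;u)$ for all
$(x,i)$ and all $u\in\Uad(x,i)$. Problem (M-SLQ)$_\infty$ is \emph{closed-loop solvable} if
such a strategy exists.
\end{definition}

Put $h_P\triangleq\ell+\cA_P$. Adding \eqref{ito-inf} to the cost gives, for every
$P\in\cD(\mathbb S^n)$ and $u\in\Uad(x,i)$,
\begin{equation}\label{cost}
J(x,i;u)=\ip{P(i)x}{x}+\E\int_0^\infty h_P(\alpha_t,X(t),u(t))\,dt.
\end{equation}
Expanding \eqref{generator}, we find
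\[
h_P(i,x,u)=\ip{\cM(P,i)x}{x}+2\ip{\cL(P,i)u}{x}+\ip{\cN(P,i)u}{u},
\]
where, with all coefficients of the problem evaluated at $i$ and $\Delta_j=P(j)-P(i)$,
\begin{align*}
\cM(P,i)&\triangleq Q+P(i)A+A^\top P(i)+C^\top P(i)C
 +\sum_{j\ne i}\pi_{ij}\big[\Delta_j+\Delta_jE_j+E_j^\top\Delta_j+E_j^\top P(j)E_j\big],\\
\cL(P,i)&\triangleq S^\top+P(i)B+C^\top P(i)D
 +\sum_{j\ne i}\pi_{ij}\big[\Delta_jF_j+E_j^\top P(j)F_j\big],\\
\cN(P,i)&\triangleq R+D^\top P(i)D+\sum_{j\ne i}\pi_{ij}F_j^\top P(j)F_j.
\end{align*}
Given $P$ and $\Theta$, write $G(i)\triangleq\cN(P,i)\Theta(i)+\cL(P,i)^\top$. Then
\begin{equation}\label{expand}
h_P(i,x,\Theta(i)x+v)=h_P(i,x,\Theta(i)x)+2\ip{G(i)x}{v}+\ip{\cN(P,i)v}{v}.
\end{equation}
With $\dag$ denoting the Moore--Penrose inverse, the CAREs are
\begin{equation}\label{CARE}
\left\{
\begin{aligned}
&\cM(P,i)-\cL(P,i)\cN(P,i)^\dag\cL(P,i)^\top=0,\\
&\cL(P,i)\big[I-\cN(P,i)\cN(P,i)^\dag\big]=0,\\
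&\cN(P,i)\ge0,\qquad i\in\cS.
\end{aligned}
\right.
\end{equation}

\begin{definition}
A solution $P\in\cD(\mathbb S^n)$ of \eqref{CARE} is \emph{static stabilizing} if $\cH$
contains an element of the form
\begin{equation}\label{gain}
\Theta(i)=-\cN(P,i)^\dag\cL(P,i)^\top+\big[I-\cN(P,i)^\dag\cN(P,i)\big]\Pi(i),\qquad i\in\cS,
\end{equation}
with $\Pi\in\cD(\R^{m\times n})$.
\end{definition}

The next lemma removes the pseudo-inverses. It is the usual description of the solutions of a
linear matrix equation \cite{Penrose}; see also \cite[Section 2]{SY}.

\begin{lemma}\label{lem-alg}
Let $P\in\cD(\mathbb S^n)$ and $\Theta\in\cD(\R^{m\times n})$. Then $P$ solves \eqref{CARE} and
$\Theta$ has the form \eqref{gain} if and only if
\begin{equation}\label{three}
h_P(i,x,\Theta(i)x)=0,\qquad G(i)=0,\qquad\cN(P,i)\ge0\qquad\text{for all }(x,i).
\end{equation}
\end{lemma}

\begin{proof}
Drop the arguments, and recall that $\cN\cN^\dag=\cN^\dag\cN$ is the orthogonal projection onto
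the range of $\cN$. The equation $G=0$, that is, $\cN\Theta=-\cL^\top$, is thus equivalent to
the second line of \eqref{CARE} together with \eqref{gain}: take $\Pi=\Theta$ in one
direction, and multiply \eqref{gain} by $\cN$ in the other. When $G=0$, we have
$\cL\cN^\dag\cL^\top=\Theta^\top\cN\Theta=-\cL\Theta$, and so
$h_P(i,x,\Theta x)=\ip{(\cM-\cL\cN^\dag\cL^\top)x}{x}$. This vanishes for all $x$ exactly when
the first line of \eqref{CARE} holds.
\end{proof}

\begin{theorem}[Ding, Wu, Xiong and Zhang \cite{DWXZ}]\label{thm-main}
Problem {\rm(M-SLQ)}$_\infty$ has a closed-loop optimal strategy if and only if \eqref{CARE}
has a static stabilizing solution $P$. Such a solution is unique. When it exists, the
closed-loop optimal strategies are exactly the elements of $\cH$ of the form \eqref{gain}, and
\begin{equation}\label{value}
V(x,i)=\ip{P(i)x}{x},\qquad(x,i)\in\R^n\times\cS.
\end{equation}
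\end{theorem}

\begin{proof}
\textbf{Necessity.} Let $\Theta$ be closed-loop optimal. Since $\cT_\Theta$ is onto, there is
$P\in\cD(\mathbb S^n)$ with $\cA_P(i,x,\Theta(i)x)=-\ell(i,x,\Theta(i)x)$ for all $(x,i)$. This
is the first condition in \eqref{three}, and \eqref{cost} gives
$J(x,i;\Theta)=\ip{P(i)x}{x}$.

Suppose that one of the other two conditions fails in some regime $k$. Then there is
$v\in\R^m$ such that $g\triangleq G(k)^\top v$ and $c\triangleq\ip{\cN(P,k)v}{v}$ satisfy
$g\ne0$ or $c<0$. We can find an arbitrarily small $w\in\R^n\setminus\{0\}$, and $\kappa>0$
depending on it, with
\[
2g+cw=-\kappa w.
\]
Indeed, if $g\ne0$, take $w=-\varepsilon g$ and $\kappa=2/\varepsilon-c$ for small
$\varepsilon>0$. If $g=0$, take any $w\ne0$ and $\kappa=-c$. Define
\[
\Theta'(k)\triangleq\Theta(k)+vw^\top,\qquad\Theta'(i)\triangleq\Theta(i)\quad(i\ne k).
\]
Since $\cH$ is open, $\Theta'\in\cH$ when $w$ is small. We have $h_P(i,x,\Theta'(i)x)=0$ for
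$i\ne k$, while \eqref{expand} gives
\[
h_P(k,x,\Theta'(k)x)=\ip{2g+cw}{x}\ip{w}{x}=-\kappa\ip{w}{x}^2.
\]
Hence, by \eqref{cost},
\begin{equation}\label{improve}
J(x,i;\Theta')=J(x,i;\Theta)
-\kappa\,\E\int_0^\infty\ip{w}{X^{\Theta'}(t)}^2\,\mathbb I_{\{\alpha_t=k\}}\,dt.
\end{equation}
If $i=k$ and $\ip{w}{x}\ne0$, the nonnegative integrand is right-continuous and positive at
$t=0$. Then $J(x,k;\Theta')<J(x,k;\Theta)$, which contradicts optimality. So \eqref{three}
holds. By Lemma \ref{lem-alg}, $P$ is a static stabilizing solution and $\Theta$ has the form
\eqref{gain}.

\textbf{Sufficiency.} This is the classical completion of squares, as in \cite{DWXZ}. Let $P$
solve \eqref{CARE}, and let $\Theta\in\cH$ have the form \eqref{gain}. Then \eqref{three}
holds. For $u\in\Uad(x,i)$, put $\nu(t)=u(t)-\Theta(\alpha_t)X(t)$. By \eqref{cost} and
\eqref{expand},
\[
J(x,i;u)=\ip{P(i)x}{x}+\E\int_0^\infty\ip{\cN(P,\alpha_t)\nu(t)}{\nu(t)}\,dt\ge\ip{P(i)x}{x},
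\]
with equality for the outcome of $\Theta$. So $\Theta$ is closed-loop optimal and
\eqref{value} holds.

Finally, \eqref{value} determines $P$, which proves uniqueness. By the necessity part, every
closed-loop optimal strategy therefore has the form \eqref{gain} with this same $P$.
\end{proof}

\begin{remark}
It is assumed in \cite{DWXZ} that $\cH\ne\emptyset$ and that the chain is irreducible. Each
side of the equivalence already implies the first assumption, and the second was not used
above.
\end{remark}

This completes the proof of the criterion. Its necessity part compared $\Theta$ only with
nearby static feedbacks, and so it gives a little more. Let $e_1,\dots,e_n$ be the standard
basis of $\R^n$, and put
\[
f(\Theta)\triangleq\sum_{i\in\cS}\sum_{p=1}^nJ(e_p,i;\Theta),\qquad\Theta\in\cH.
\]

\begin{corollary}\label{cor-local}
Every local minimizer of $f$ on $\cH$, strict or not, is closed-loop optimal.
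\end{corollary}

\begin{proof}
Let $\Theta$ be a local minimizer, and choose $P$ as in the necessity part. If \eqref{three}
failed, \eqref{improve} would give $\Theta'\in\cH$ arbitrarily close to $\Theta$ with
$f(\Theta')<f(\Theta)$, because $\ip{w}{e_p}\ne0$ for some $p$. So \eqref{three} holds, and the
sufficiency part applies.
\end{proof}

\section{Application to lifetime wealth tracking}\label{sec-4}

In \cite[Section 4]{DWXZ}, an investor trades one stock in order to track a target that grows
at the interest rate $r(i)$. The stock has appreciation rate $\mu(i)$, volatility $\sigma(i)$
and relative price jumps $\gamma_j(i)$. The discount rate is $\rho(i)$, and the stock position
is penalized with weight $\lambda$. Taking the discounted tracking error as the state gives
Problem (M-SLQ)$_\infty$ with $n=m=1$ and
\begin{equation}\label{app}
\begin{gathered}
A=r-\rho,\quad B=\mu-r,\quad C=E_j=0,\quad D=\sigma,\quad F_j=\gamma_j,\\
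Q=1,\quad S=0,\quad R=\lambda.
\end{gathered}
\end{equation}
Proposition 4.1 of \cite{DWXZ} gives the optimal investment under the hypothesis that
\eqref{CARE} has a static stabilizing solution with $\cN(P,i)>0$ for all $i$. Corollary
\ref{cor-local} lets us verify this hypothesis by a compactness argument, of the kind that is
standard for definite weights (compare \cite{JHD}).

\begin{proposition}
Let the coefficients be given by \eqref{app}, with $\lambda>0$ and $\rho(i)>r(i)$ for all
$i\in\cS$. Then \eqref{CARE} has a static stabilizing solution $P$, and $P(i)\ge0$ and
$\cN(P,i)\ge\lambda$ for all $i$.
\end{proposition}

\begin{proof}
For a large constant family $Y$ we have $\cT_0Y=2(r-\rho)Y\le-1$. So $0\in\cH$ by Proposition
\ref{prop-stab}(i). Take a minimizing sequence $(\Theta_q)$ for $f\ge0$ on $\cH$. By
Proposition \ref{prop-stab}(ii), there are $P_q$ with $h_{P_q}(i,1,\Theta_q(i))=0$, that is,
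\begin{equation}\label{scalar}
\cM(P_q,i)+2\cL(P_q,i)\Theta_q(i)+\cN(P_q,i)\Theta_q(i)^2=0,\qquad i\in\cS.
\end{equation}
By \eqref{cost}, $P_q(i)=J(1,i;\Theta_q)\ge0$ and $\sum_iP_q(i)=f(\Theta_q)$, so $(P_q)$ is
bounded. Since $\cN(P_q,i)\ge\lambda$, equation \eqref{scalar} shows that $(\Theta_q)$ is
bounded too.

Let $(P,\Theta)$ be a subsequential limit. Then $P\ge0$, so $\cN(P,i)\ge\lambda$, and
\eqref{scalar} gives $\cT_\Theta P=-1-\lambda\Theta^2\le-1$. Thus $\Theta\in\cH$ by Proposition
\ref{prop-stab}(i). By \eqref{cost}, $J(x,i;\Theta)=P(i)x^2$, whence $f(\Theta)=\inf f$.
Corollary \ref{cor-local} shows that $\Theta$ is closed-loop optimal. Theorem \ref{thm-main}
now gives a static stabilizing solution, which equals $P$ by \eqref{value}.
\end{proof}

\end{document}
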